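# The Number of Quantifiers in Solutions of Recursion-Free Horn Clauses over Integers and Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many universal quantifiers a procedure summary may need when a program with integer arrays is verified compositionally up to a bounded depth. The verification conditions are recursion-free Constrained Horn Clauses (CHCs) with quantifier-free constraints. First, we show that if a derivation has at most $w$ array writes and a predicate has at most $r$ array arguments, then every solvable system has a solution with $w(r-1)$ quantifiers per predicate, provided that the language has division by constants. This bound does not depend on the reads, and it is attained for all $w\ge1$ and $r\ge2$. Second, we show that the least number of quantifiers for a given system cannot be computed. For every $K\ge2$, it is undecidable whether a solvable system of two clauses, with $w=2K$, needs at most one quantifier or exactly $K$. Finally, we show that solvability with $k$ quantifiers remains undecidable for linear clauses when $k\ge1$, and for Craig interpolation when $k\ge2$ or, without division, when $k\ge1$.

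## I. Introduction

A compositional proof describes each procedure by a summary over its inputs and outputs. The summary cannot name local variables, and so it cannot always name the addresses that the procedure writes. A standard example [2], [3] is

$$
\begin{aligned}
P(a,b)&\gets b=\mathit{wr}(a,p,y)\\
\bot&\gets P(a,b),\ x<x',\ a[x]\ne b[x],\ a[x']\ne b[x'].
\end{aligned}\tag{1}
$$

These clauses have a solution, but not a quantifier-free one.

Komuravelli, Bjørner, Gurfinkel and McMillan [1] extended the Spacer model checker to procedural programs with arrays. For increasing depths, their algorithm computes summaries that solve a recursion-free unrolling of the clauses. The summaries are quantifier-free, and universal quantifiers are left for future work. Solvers that allow quantifiers either fix their number in advance [4], [5] or add variables as they go [6], [7]. This leads us to ask how many quantifiers it takes to solve even one unrolling, and whether a solver can find the least number.

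The first question has an exact answer. Let $w$ be the largest number of writes in a derivation, that is, in an inlined execution. Let $r$ be the largest number of array arguments of a predicate. With division by constants in the language, the worst case is $w(r-1)$ quantifiers. For summaries that relate one input heap to one output heap, this is one quantifier per write. Reads, pointer chasing and arithmetic cost nothing. The proof uses the partial equalities that underlie the projection algorithm of [1].

The second question has a negative answer. Solvability of a recursion-free system is decidable, and a universal solution can be computed whenever the system is solvable. Nevertheless, no algorithm can tell whether one quantifier suffices. A summary with few quantifiers cannot express that a procedure changes only a bounded number of cells. It can still express a property of every changed cell, and two such summaries can sustain an unbounded computation.

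In summary, we (a) prove the upper bound $w(r-1)$ (Sec. III-A), (b) give a method for lower bounds and show that the upper bound is exact (Secs. III-B and III-C), (c) show that the least number of quantifiers cannot be approximated within a factor below $w/2$ (Sec. IV-A), and (d) extend undecidability to linear clauses and to interpolants (Sec. IV-B).

## II. Preliminaries

We use two sorts: integers, and arrays from integers to integers. Integer terms are built from variables, numerals, addition, multiplication by numerals, reads $a[t]$, and division $t\ \mathrm{div}\ m$ by positive numerals. Array terms are built from variables and writes $\mathit{wr}(a,t,t')$. The atoms are integer comparisons, divisibility by numerals, and array equalities. Formulas are interpreted over $\mathbb Z$ and all functions $\mathbb Z\to\mathbb Z$. Satisfiability of quantifier-free formulas is decidable, by reduction to Presburger arithmetic (cf. [10]).

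We abbreviate a sequence of writes by $\mathit{wr}(a,\bar i,\bar y)$. The *partial equality* $a=_{\bar i}b$ says that $a$ and $b$ agree outside $\bar i$ [1], [10]. It is equivalent to the quantifier-free formula $b=\mathit{wr}(a,\bar i,b[\bar i])$.

A CHC has the form $H\gets P_1(\bar x_1),\dots,P_m(\bar x_m),\varphi$, where the arguments are variables and the constraint $\varphi$ is quantifier-free. It is a *rule* if $H$ is a predicate applied to variables, and a *query* if $H=\bot$. It is *linear* if $m\le1$. A *system* is a finite set of CHCs that is recursion-free, meaning that no predicate depends on itself. A *solution* interprets the predicates so that all clauses are valid.

A *derivation* is a tree of fresh copies of clauses, with a query at the root. Each body atom has one child, whose head is identified with that atom. A system is solvable exactly when the constraints of each derivation are jointly unsatisfiable. We write $w(S)$ for the largest number of occurrences of $\mathit{wr}$ in a derivation of $S$, and $r(S)$ for the largest number of array arguments of a predicate.

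A *$\forall^k$-formula* is $\forall i_1\dots i_k\cdot\psi$, where the $i_j$ are integer variables and $\psi$ is quantifier-free. The formula $\psi$ may have any size and may contain nested reads, writes and array equalities. These formulas are closed under conjunction, so $k$ also measures the number of quantified variables per lemma. We define

$$q(S)=\min\{k : S\text{ has a solution by }\forall^k\text{-formulas}\}.$$

Division is part of SMT-LIB but not of the signature in [1]. Theorem 1 needs it, because without it even systems with no writes can require a quantifier [8]. Theorems 2–4 and 5(a) hold with or without division. Theorem 5(b) concerns the language without it.

## III. The Worst Case

### A. An upper bound

Fix a system $S$ with $w(S)\le w$ and $r(S)\le r$, where $r\ge1$, and let $k=w(r-1)$. We use the quantified variables to name the indices at which the array arguments of a predicate differ.

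A tuple $\bar i$ of $k$ integers is a *sample* for $\bar x$ if, for every two arrays $a,b$ in $\bar x$,

- $a=_{\bar i}b$, or
- $a$ and $b$ differ at $w$ or more distinct members of $\bar i$.

This is a quantifier-free condition, which we denote by $\mathit{smp}(\bar x,\bar i)$. If two of the arrays differ in at most $w$ places, then a sample contains all of those places.

**Lemma 1.** *Every tuple with at most $r$ arrays has a sample.*

*Proof.* We iterate Bondy's argument [9], building a set $D$ in $w$ rounds from $D=\emptyset$. A round starts with $E=\emptyset$. While two arrays agree on $E$ but differ at an index outside $D$, we add such an index to $E$. Each addition splits a class of the relation "agree on $E$", so $|E|\le r-1$. The round ends by adding $E$ to $D$.

Two arrays that differ outside the final $D$ were separated by a new index in every round. Hence $D$, padded to length $k$, is a sample. ∎

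We now transform $S$ into a system $S^+$. Every occurrence of an atom $P(\bar x)$, in a head or a body, becomes $P(\bar x,\bar i)$ with fresh variables $\bar i$. The formula $\mathit{smp}(\bar x,\bar i)$ is added to the constraint of that clause.

If $I$ solves $S^+$, then

$$P(\bar x):=\forall\bar i\cdot\big(\mathit{smp}(\bar x,\bar i)\Rightarrow I_P(\bar x,\bar i)\big)\tag{2}$$

solves $S$. To check a clause, take any sample for its head, choose a sample for each body atom by Lemma 1, and apply the corresponding clause of $S^+$. Each summary is thus instantiated only once per call.

In example (1) we have $w=1$ and $r=2$, and the sample condition is $a=_ib\lor a[i]\ne b[i]$. The formula $a=_ib$ solves $S^+$, and (2) simplifies to $\forall i\cdot(a[i]\ne b[i]\Rightarrow a=_ib)$.

**Completeness.** The transformation always succeeds (proof in Appendix A).

**Theorem 1.** *In the language with division, if $S$ is solvable then $S^+$ has a quantifier-free solution. Hence $q(S)\le w(r-1)$.*

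A solution can therefore be computed by enumerating and checking quantifier-free candidates for $S^+$. Consider the unrolling of a fixed program to depth $N$, as in [1]. If it is safe, then $O(2^N)$ quantifiers suffice, and $O(N)$ suffice when the clauses are linear.

### B. What a formula can inspect

For lower bounds we must handle formulas of arbitrary size, which can read any number of cells. The next two lemmas limit what such reads can find. Their proofs are in Appendix B.

A quantifier-free formula $\psi$ *touches* an integer, under an assignment, if that integer is the value of the index of some read or write in $\psi$.

**Lemma 2.** *Let $M'$ arise from an assignment $M$ by changing some arrays at integers that $\psi$ does not touch under $M$. Suppose that each changed array has an untouched index at which it differs from all other array variables of $\psi$, in both $M$ and $M'$. Then $\psi$ has the same truth value in $M$ and $M'$.*

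We will spread data so thinly that arithmetic does not help to locate it. Take countably many formal *addresses* $g_1,g_2,\dots$, and let $V$ be the rational vector space with basis $1,g_1,g_2,\dots$. A *position* is a nonzero combination of addresses with coefficients in $\{0,\dots,6\}$.

A *heap* for $\bar x$ assigns a position to each integer variable. To each array variable it assigns a *content* at every position. A content is a position or one of finitely many integers, and it is $0$ unless specified.

For $L>6$, let $\pi_L:V\to\mathbb Q$ be the linear map with $1\mapsto1$ and $g_j\mapsto L^j$. This map is injective on positions. It turns the heap into an assignment $M_L$, whose arrays are $0$ at all integers that are not images of positions. We identify a position with its image.

**Lemma 3.** *Fix a heap for $\bar x$ and a quantifier-free formula $\psi(\bar x,i_1,\dots,i_k)$. For all sufficiently large $L$, the following holds for every $\bar t\in\mathbb Z^k$. Let $T$ be the set of positions that $\psi$ touches under $(M_L,\bar t)$. Let $F\subseteq V$ be spanned by $1$, the values of the integer variables in $\bar x$, and the contents at positions in $T$. Then $T$ has rank at most $k$ modulo $F$.*

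An address is *unreferenced* if it occurs in no content and in no value of an integer variable of $\bar x$. Unreferenced addresses are independent modulo $F$, so *at most $k$ of them are touched*.

All our lower bounds use the following *repair argument*. To show that $M_L$ satisfies a summary $\forall\bar i\cdot\psi$, we fix values $\bar t$ for $\bar i$. We then change $M_L$, as Lemma 2 permits, into a tuple that the rules force into the summary. The formula $\psi$ holds at $\bar t$ after the change, so it held before. Different values $\bar t$ may use different repairs.

### C. A matching lower bound

Let $\mathit{diffs}(a,b,x_0,\dots,x_m)$ say that $x_0<\dots<x_m$ and that $a$ and $b$ differ at each $x_j$. For $w\ge1$ and $r\ge2$, consider

$$
\begin{aligned}
P(a_0,\dots,a_{r-1})&\gets b=\mathit{wr}(a_0,\bar p,\bar y),\ \textstyle\bigvee_{l=1}^{r-1}a_l=b\\
\bot&\gets P(a_0,\dots,a_{r-1}),\ \textstyle\bigwedge_{l=1}^{r-1}\mathit{diffs}(a_0,a_l,x_{l,0},\dots,x_{l,w}),
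\end{aligned}\tag{3}
$$

where $|\bar p|=w$. The rule makes some $a_l$ differ from $a_0$ in at most $w$ places, so the system is solvable.

**Theorem 2.** *System (3) has no solution with fewer than $w(r-1)$ universal quantifiers.*

*Proof.* Suppose that $\forall\bar i\cdot\psi$ is such a solution. Take the heap in which $a_0$ is zero and each other $a_l$ is $1$ at $w+1$ addresses of its own. Take $L$ large and fix $\bar t$.

All addresses are unreferenced, so fewer than $w(r-1)$ are touched. Some $a_l$ therefore has at least two untouched addresses. Set $a_l$ to $0$ at one of them. The result satisfies the body of the rule, and the other address meets the condition of Lemma 2. By the repair argument, $M_L$ satisfies the summary. It then violates the query. ∎

## IV. The Least Number for a Given System

### A. One procedure, called twice

Fix a finite monoid presentation $\langle\Sigma\mid\mathcal R\rangle$ with an undecidable word problem [11]. We write $[\gamma]$ for the monoid element of a word $\gamma$. Given words $\alpha,\beta$ and a number $K\ge2$, we construct a system $S_K(\alpha,\beta)$.

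There is an array $f_\sigma$ for each letter $\sigma$. For a term $t$, put $t\cdot\epsilon=t$ and $t\cdot\gamma\sigma=f_\sigma[t\cdot\gamma]$. Let

$$\mathit{rel}(t)=\bigwedge_{(\ell,\rho)\in\mathcal R}t\cdot\ell=t\cdot\rho .$$

We use the following observation, which holds because each rewriting step on a word $\gamma$ preserves $z\cdot\gamma$.

> (∗) Suppose that $X\subseteq\mathbb Z$ is closed under all $f_\sigma$ and that every member of $X$ satisfies $\mathit{rel}$. If $[\alpha]=[\beta]$, then $z\cdot\alpha=z\cdot\beta$ for all $z\in X$.

With further arrays $a',b',d$ and $n_\sigma$, define

$$\theta(p)=\mathit{rel}(d[p])\land\bigwedge_{\sigma\in\Sigma}\Big(a'[n_\sigma[p]]\ne b'[n_\sigma[p]]\ \land\ d[n_\sigma[p]]=d[p]\cdot\sigma\Big).$$

The procedure writes to $K$ cells, each of which satisfies $\theta$. The query calls it on the two argument lists

$$\bar y_1=(a,b,a',b',d,\bar f,\bar n),\qquad \bar y_2=(a',b',a,b,d,\bar f,\bar n').$$

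The two pairs of arrays exchange roles, and each call has its own pointer arrays. With $|\bar p|=K$, the clauses are

$$
\begin{aligned}
P(\bar y_1)&\gets b=\mathit{wr}(a,\bar p,\bar z),\ \theta(p_1),\dots,\theta(p_K)\\
\bot&\gets P(\bar y_1),\ P(\bar y_2),\ \mathit{diffs}(a,b,x_0,\dots,x_K),\ d[x_0]\cdot\alpha\ne d[x_0]\cdot\beta .
\end{aligned}\tag{4}
$$

Here $w=2K$, and $r=2|\Sigma|+5$ is a constant.

**Theorem 3.** *The system $S=S_K(\alpha,\beta)$ is solvable. If $[\alpha]=[\beta]$, then $q(S)\le1$. Otherwise $q(S)=K$.*

*Proof.* The formula $\forall i_1\dots i_K\cdot(\mathit{diffs}(a,b,\bar i)\Rightarrow a=_{\bar i}b)$ is always a solution, so $q(S)\le K$.

Suppose that $[\alpha]=[\beta]$. The summary

$$\forall i\cdot\big(a[i]\ne b[i]\Rightarrow\theta(i)\big)\tag{5}$$

satisfies the rule. For the query, let $X$ consist of the values $d[p]$ such that $a[p]\ne b[p]$ or $a'[p]\ne b'[p]$. The two calls give the hypotheses of (∗), and $d[x_0]\in X$. Hence the body of the query is unsatisfiable.

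Now suppose that $[\alpha]\ne[\beta]$. We define a heap whose addresses are the monoid elements and a *handle* $h_\gamma$ for each word $\gamma$. A handle has type 1 if $|\gamma|$ is even, and type 2 otherwise.

- The arrays $a$ and $a'$ are zero.
- The array $b$ is $1$ at the handles of type 1, and $b'$ is $1$ at those of type 2.
- The array $d$ stores $[\gamma]$ at $h_\gamma$, and $f_\sigma$ stores $[\gamma\sigma]$ at $[\gamma]$.
- The handle $h_{\gamma\sigma}$ is stored at $h_\gamma$, in $n_\sigma$ if $h_\gamma$ has type 1 and in $n'_\sigma$ otherwise.

*Claim.* For large $L$, any given $\forall^{K-1}$-formula that satisfies the rule holds of both $\bar y_1$ and $\bar y_2$ in $M_L$.

Restrict the heap to $\bar y_1$ and fix $\bar t$. The arrays $\bar n'$ are absent, so the handles of type 1 are unreferenced. At most $K-1$ of them are touched. Choose $K$ handles of type 1, including all touched ones, and set $b$ to $0$ at the others.

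Every handle of type 1 satisfies $\theta$, and $\theta$ does not mention $b$. Hence the body of the rule now holds. One chosen handle is untouched, and $b$ is the only array with value $1$ there. The repair argument applies. The case of $\bar y_2$ is the same, with handles of type 2, and this proves the claim.

Take $x_0=h_\epsilon$, and take larger handles of type 1 for $x_1,\dots,x_K$. By the claim, the body of the query holds. Hence $q(S)\ge K$. ∎

**Consequences.** For each fixed $k\ge1$, it is undecidable whether $q(S)\le k$: take $K=k+1$. Any terminating method that returns only correct $\forall^k$-solutions must therefore fail on some system that has a solution with one quantifier.

Approximation is also impossible. No algorithm returns, for all solvable $S$ with $w(S)\ge4$, a number $m$ such that

$$q(S)\le m<\max(q(S),1)\cdot w(S)/2 .$$

On (4), such a number would be below $K$ exactly when $[\alpha]=[\beta]$. For the constant $r$ above, the estimate of Theorem 1 thus has the best computable approximation ratio, up to a constant factor.

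The gap can be exponential in the number of clauses.

**Corollary 1.** *For each $n\ge1$, it is undecidable whether a solvable system of $2n+3$ clauses has $q\le1$ or $q\ge2^n$. Only the query depends on the instance, and the other clauses have a bounded number of symbols.*

*Proof.* Let $\bar g=(a',b',d,\bar f,\bar n)$. For $0\le l<n$, take the rules

$$
\begin{aligned}
P_0(a,b,\bar g)&\gets b=\mathit{wr}(a,p,z),\ \theta(p) & P_{l+1}(a,c,\bar g)&\gets P_l(a,b,\bar g),\ P_l(b,c,\bar g)\\
Q_0(a,b,x,y)&\gets x<y,\ a[y]\ne b[y] & Q_{l+1}(a,b,x,z)&\gets Q_l(a,b,x,y),\ Q_l(a,b,y,z).
\end{aligned}
$$

In the query of (4), replace $P$ by $P_n$, and replace $\mathit{diffs}$ by $a[x_0]\ne b[x_0]$ and $Q_n(a,b,x_0,z)$.

Inlining all predicates except $P_n$ gives (4) with $K=2^n$. Hence the system is solvable, and in every solution the formula for $P_n$ solves (4). If $[\alpha]=[\beta]$, then (5) for every $P_l$ and $\top$ for every $Q_l$ form a solution. ∎

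### B. Linear clauses and interpolants

System (4) uses two calls in one clause. Two instances of a single quantified summary can have the same effect. We add marked cells, called *keys*, that select which of the two calls is made, and we let the query assume that keys for both are present. The constructions and proofs are in Appendix C.

**Theorem 4.** *For each $k\ge1$, it is undecidable whether a solvable system of four linear clauses has a $\forall^k$-solution.*

An *interpolant* of jointly unsatisfiable quantifier-free formulas $A$ and $B$ is a solution of $P(\bar x)\gets A$ and $\bot\gets P(\bar x),B$, where $\bar x$ lists the shared variables.

**Theorem 5.** *It is undecidable whether two jointly unsatisfiable quantifier-free formulas have a $\forall^k$-interpolant*

*(a) for each $k\ge2$, and*

*(b) for $k=1$, in the language without division.*

## V. Related Work

Example (1) appears in work of McMillan [2] and of Kapur, Majumdar and Zarba [3]. Brillout et al. [8] showed that division restores quantifier-free interpolation for integers with uninterpreted functions. For arrays, their procedure uses unrestricted quantifiers. Bruttomesso, Ghilardi and Ranise [12], [13] obtained quantifier-free interpolants by adding a function $\mathit{diff}$, which names an index where two arrays differ. Our proof of Theorem 1 follows their amalgamation method, with samples in place of $\mathit{diff}$. See [16], [17] for later developments.

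The closest quantitative result is by Hoenicke and Schindler [14]. They interpolate individual array lemmas using chains of $\mathit{diff}$ terms, whose length is governed by the writes between two arrays, and they bound the size of these interpolants. The graph of writes in Appendix A comes from this line of work [15]. Theorem 1 bounds the number of indices needed for an entire solution, across all lemmas and all calls, and Theorem 2 shows that the bound is exact.

Quic3 [6] finds universally quantified interpolation sequences of any length for safe transition systems, and counterexample-guided prophecy [7] adds index variables during refinement. Neither minimizes the number of variables. Methods with a fixed number of quantifiers [4], [5] rely on instantiation, which Braine et al. [18] proved relatively complete for restricted clauses and summaries. Theorem 3 shows that a terminating method needs some restriction, even without recursion.

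Inference of universal invariants is undecidable for programs with loops [19], and so is satisfiability of universal formulas over integer arrays [20]. Our inputs have neither loops nor quantifiers. The repair argument is related to the use of diagrams to exclude universal invariants [21], and to the inexpressibility arguments in [8] and [22]. We know of no earlier exact bound or undecidability result for the number of quantifiers in this setting.

## VI. Conclusion and Future Work

For recursion-free Horn clauses over integer arrays, with division by constants, the worst-case number of universal quantifiers is exactly $w(r-1)$. The least number for a given system is not computable.

We have not bounded the size of the solutions in Theorem 1, and we have not tested whether adding samples helps a solver in practice. Our reductions do not cover $k=0$, or interpolants with one quantifier in the presence of division. It would also be useful to find the worst case for nested arrays.

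## Appendix A. Proof of Theorem 1

Suppose that $S^+$ has no quantifier-free solution. We construct a derivation of $S$ whose constraints are satisfiable.

By adding equalities, we may assume that no variable occurs twice as a predicate argument in one clause. Each variable of a derivation then belongs to one node, or to the two ends of one edge. The variables shared across an edge form its *interface*.

Let $\mathit{Th}$ be the first-order theory of the standard structure. By extensionality, the arrays of a model of $\mathit{Th}$ can be viewed as functions on its integer sort.

**Step 1: A model at each node.** Call a quantifier-free interpretation *closed* if it satisfies all rules of $S^+$. The interpretation $\top$ is closed, and so is the conjunction of two closed interpretations. Let $\Phi_P$ be the set of quantifier-free formulas implied by $I_P$ for some closed $I$.

An assignment in a model of $\mathit{Th}$ is *admissible* for a clause if it satisfies the constraint and satisfies $\Phi_Q(\bar y)$ for each body atom $Q(\bar y)$. Some query has an admissible assignment. Otherwise, compactness would give one closed interpretation under which every query body is unsatisfiable, and this would be a solution.

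Next, suppose that a tuple satisfies $\Phi_P$. Then some rule for $P$ has an admissible assignment whose head arguments satisfy the same quantifier-free formulas as that tuple. Otherwise, compactness gives a quantifier-free formula $\chi$ true of the tuple and a closed $I$ under which the body of every rule for $P$ implies $\neg\chi$. Replacing $I_P$ by $I_P\land\neg\chi$ keeps $I$ closed. Hence $\neg\chi\in\Phi_P$, a contradiction.

We apply this repeatedly, starting from the query. Since there is no recursion, we obtain a finite derivation of $S^+$ with an assignment $M_u$ at each node $u$. Each $M_u$ satisfies the constraint of $u$. Adjacent assignments agree on all quantifier-free formulas over their interface.

**Step 2: A common integer sort.** Let $\Gamma_u$ be the integer sort of $M_u$. For an edge $e=uv$, let $G_e$ be the set of values of the integer terms over its interface. By Step 1, the copies of $G_e$ in $\Gamma_u$ and $\Gamma_v$ can be identified. The interface integers then agree, and the interface arrays agree on $G_e$.

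The set $G_e$ contains $1$ and is closed under addition, subtraction and division by numerals. It is therefore a model of Presburger arithmetic. By quantifier elimination, it is an elementary substructure of both $\Gamma_u$ and $\Gamma_v$.

Two elementary extensions $\Gamma,\Gamma'$ of a model $G$ have a common elementary extension in which $\Gamma\cap\Gamma'=G$. To see this, take their elementary diagrams together with all disequalities between $\Gamma\setminus G$ and $\Gamma'\setminus G$. Each finite part is satisfiable in $\Gamma$, because the finitely many elements of $\Gamma'\setminus G$ that it mentions can be replaced by elements of $G$.

Attaching the nodes one at a time, from the root down, gives a model $\Gamma$ of Presburger arithmetic that extends every $\Gamma_u$ elementarily. For each edge $e=uv$ we have $\Gamma_u\cap\Gamma_v=G_e$. For each $z\in\Gamma$, the set of nodes $T_z=\{u:z\in\Gamma_u\}$ is connected.

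**Step 3: Arrays connected by writes.** At node $u$, consider the original constraint from $S$, without the sample conditions. Take the literals over its atoms that are true in $M_u$. Name their subterms by fresh variables, and replace each array disequality by a disequality of reads at a witness index.

This gives a conjunction $\lambda_u$ that holds in $M_u$ and implies the original constraint. It consists of arithmetic literals, reads $y=a[j]$, writes $b=\mathit{wr}(a,j,y)$, and equalities $b=a$.

Form a graph on the array variables. Each write is a link of length 1 between $a$ and $b$, and each equality is a link of length 0. A link from $\lambda_u$ is *owned* by $u$. The total length of all links is at most $w$.

Let $\delta_u(a,b)\in\mathbb N\cup\{\infty\}$ count the indices where $a$ and $b$ differ in $M_u$. Let $e=uv$ be an edge, in either direction, with sample $\bar i$ and interface arrays $a,b$.

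> (A) If $\delta_v(a,b)\le w$, then $a=_{\bar i}b$ holds in both $M_u$ and $M_v$, and $\delta_u(a,b)=\delta_v(a,b)$.

Indeed, the sample condition gives $a=_{\bar i}b$ in $M_v$. This fact and the number of differences within $\bar i$ are expressible without quantifiers, so both carry over to $M_u$.

> (B) If arrays $a,b$ of node $u$ are joined by a path of length $\ell\le w$, then $\delta_u(a,b)\le\ell$.

We use induction on the size of the least subtree that contains $u$ and the owners of the links of the path. Cut the path at every variable of $u$. By the triangle inequality, it suffices to treat each piece.

A piece that is a single link owned by $u$ is immediate. Any other piece has no link owned by $u$. Its consecutive links have equal or adjacent owners, so all its owners lie on the side of one neighbor $v$ of $u$. Both ends of the piece are then in the interface of $uv$. The induction hypothesis at $v$, followed by (A), gives the bound.

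Every simple path has length at most $w$, and samples lie in $G_e$. Hence (A) and (B) give:

> (C) Connected interface arrays of an edge $e=uv$ agree on $\Gamma_u\setminus G_e$ in $M_u$.

**Step 4: Common arrays.** We define every array variable as a function on $\Gamma$, one index $z$ at a time. If $T_z$ is empty, all arrays get the value $0$ at $z$.

Otherwise, an array of a node $u\in T_z$ keeps its value from $M_u$. This is consistent, since $z\in G_e$ whenever both ends of $e$ are in $T_z$. All links owned by nodes in $T_z$ then hold at $z$.

Consider a component $C$ of the tree with $T_z$ removed. It is attached to $T_z$ by a single edge $e=uv$, with $u\in T_z$ and $z\in\Gamma_u\setminus G_e$. No write in $C$ has index $z$, so each link owned in $C$ only requires its ends to be equal at $z$.

The arrays of $C$ that already have a value at $z$ are in the interface of $e$. By (C), connected ones have the same value. We propagate these values along the links owned in $C$, and give the value $0$ to the remaining arrays of $C$.

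All links now hold at every index. The reads and arithmetic literals of $\lambda_u$ involve only elements of $\Gamma_u$, so they remain true.

**Step 5: Return to the integers.** Let $J$ be the finite set of index variables of $\bigwedge_u\lambda_u$. Treat each $a[j]$, for $j\in J$, as an integer variable. Take the arithmetic literals, the reads, the instance of each link at each $j\in J$, and all implications $j=j'\Rightarrow a[j]=a[j']$.

This Presburger formula is satisfiable in $\Gamma$, and hence in $\mathbb Z$. Setting all arrays to $0$ outside the values of $J$ gives a standard model of $\bigwedge_u\lambda_u$. Thus $S$ is not solvable. ∎

## Appendix B. Proofs of the Lemmas in Section III-B

*Proof of Lemma 2.* By simultaneous induction on subterms, we have the following.

- Each integer subterm has the same value in $M$ and $M'$.
- Each array subterm has the same values at touched indices in $M$ and $M'$.
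- At untouched indices, each array subterm agrees with the array variable on which it is built.

By hypothesis, two array variables differ at some untouched index in $M$ exactly when they do so in $M'$. Hence all atoms, including array equalities, keep their truth values. ∎

*Proof of Lemma 3.* Call a vector *bounded* if its coordinates lie in a finite set of rationals that is independent of $L$ and $\bar t$. For $v\in V$, the number $\pi_L(v)$ is a polynomial in $L$ whose coefficients are the coordinates of $v$. By Cauchy's bound on roots, for large $L$ a bounded $v$ with $\pi_L(v)=0$ is zero.

Every integer subterm $s$ of $\psi$ has a value of the form

$$\bar\lambda\cdot\bar t+\pi_L(f),\tag{6}$$

where $\bar\lambda\in\mathbb Q^k$ and $f\in V$ are bounded. Moreover, $f$ is a linear combination of $1$, the values of the integer variables in $\bar x$, and contents at positions touched by reads within $s$.

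This follows by induction. Variables, numerals and linear operations are immediate. The value of $s\ \mathrm{div}\ m$ is $(s-\rho)/m$ for some $0\le\rho<m$. A read returns the value of a written subterm, or $0$, or the content at a touched position. Without division, $\bar\lambda$ and the coefficients of the combination are integers.

Let $z_0,\dots,z_k\in T$, and write $\pi_L(z_j)=\bar\lambda_j\cdot\bar t+\pi_L(f_j)$ with $f_j\in F$. Choose a nonzero rational vector $\bar\mu$, depending only on the $\bar\lambda_j$, such that $\sum_j\mu_j\bar\lambda_j=0$. The vector $\sum_j\mu_j(z_j-f_j)$ is bounded and lies in the kernel of $\pi_L$. It is therefore zero, so $\sum_j\mu_jz_j\in F$. ∎

## Appendix C. Proofs of the Theorems in Section IV-B

We write $\mathit{mark}(a,b,p,y)$ for $a[p]\ne b[p]\land b[p]=y$. Given arrays $c_0$ and $c$, a *key of color $y$* is an index $p$ with $\mathit{mark}(c_0,c,p,y)$. When a constraint asserts that certain indices exist, they are named by fresh local variables. Any variable can be made shared by adding a trivial equality.

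### Proof of Theorem 4

Take the rule of (4) with $K=k+1$. For $e\in\{1,2\}$, let $\bar v_e$ consist of $k$ copies of $e$, then $k-1$ copies of $3-e$, and then one $3$. Let $\bar y$ list the arrays of $\bar y_1$ and $\bar y_2$. We add the clauses

$$
\begin{aligned}
R(\bar y,x,c_0,c)&\gets P(\bar y_e),\ c=\mathit{wr}(c_0,\bar\kappa,\bar v_e)\qquad(e=1,2)\\
\bot&\gets R(\bar y,x,c_0,c),\ \eta,\ a[x]\ne b[x],\ d[x]\cdot\alpha\ne d[x]\cdot\beta,
\end{aligned}
$$

where $\eta$ asserts $k$ distinct keys of each of the colors 1 and 2. Rule $e$ allows at most $k-1$ keys of color $3-e$, so the system is solvable. We show that it has a $\forall^k$-solution exactly when $[\alpha]=[\beta]$.

Suppose that $[\alpha]=[\beta]$, and let $m$ bound the word lengths in a rewriting of $\alpha$ to $\beta$. Define terms by $x_\epsilon=x$, and by $x_{\gamma\sigma}=n_\sigma[x_\gamma]$ for even $|\gamma|$ and $x_{\gamma\sigma}=n'_\sigma[x_\gamma]$ for odd $|\gamma|$. Let $\chi_e$ be the conjunction of the instances of (5), for the arguments $\bar y_e$, at all $x_\gamma$ with $|\gamma|\le m$.

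Assume $\chi_1\land\chi_2\land a[x]\ne b[x]$. Induction on $|\gamma|\le m$ shows that the premise of (5) holds at $x_\gamma$, for $\bar y_1$ if $|\gamma|$ is even and for $\bar y_2$ otherwise. It also gives $d[x_\gamma]=d[x]\cdot\gamma$ and $\mathit{rel}(d[x_\gamma])$. Hence $d[x]\cdot\alpha=d[x]\cdot\beta$. We obtain a solution by taking (5) for $P$ and, for $R$,

$$\forall i_1\dots i_k\cdot\bigwedge_{e=1,2}\big(i_1,\dots,i_k\text{ are distinct keys of color }e\ \Rightarrow\ \chi_e\big).$$

Now suppose that $[\alpha]\ne[\beta]$ and that a $\forall^k$-solution exists. Extend the heap of Theorem 3 by $x=h_\epsilon$ and by $2k$ new addresses. The array $c_0$ is zero, and $c$ gives color 1 to half of the new addresses and color 2 to the rest. By the claim in Theorem 3, $P(\bar y_1)$ and $P(\bar y_2)$ hold in $M_L$ for large $L$.

Fix $\bar t$ for the summary of $R$. The keys are unreferenced, so some key is untouched. Let its color be $3-e$, and change that color to $3$. The body of rule $e$ now holds. All other arrays are $0$ at this key, so the repair argument applies. Hence $R$ holds in $M_L$, which violates the query. ∎

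### Proof of Theorem 5(a)

The shared variables are the arrays $a_1,b_1,a_2,b_2,d,\bar f,\bar n,c_0,c$. Fix distinct positive colors $\langle e,j\rangle$ for $e\in\{1,2\}$ and $1\le j<k$. Let $m=|\Sigma|+1$, let $H_e(p)=\mathit{mark}(a_e,b_e,p,1)$, and let

$$\theta_e(p,\kappa)=\mathit{rel}(d[p])\land\bigwedge_\sigma\Big(H_{3-e}(n_\sigma[p+\kappa])\land d[n_\sigma[p+\kappa]]=d[p]\cdot\sigma\Big).$$

The formula $A$ says that $c$ arises from $c_0$ by writing, for each $(e,j)$, a value $v_{e,j}\in\{\langle e,j\rangle,-1\}$ at an index $\kappa_{e,j}$. For each $e$, it also says that

$$\bigwedge_jv_{e,j}\ne-1\ \Rightarrow\ \Big(b_e=\mathit{wr}(a_e,\bar p_e,\bar z_e)\land\bigwedge_{l=1}^m\big(z_{e,l}=1\Rightarrow\theta_e(p_{e,l},\kappa_{e,1})\big)\Big),$$

where $|\bar p_e|=m$. The formula $B$ asserts a key of every color $\langle e,j\rangle$, and $m+1$ distinct indices that satisfy $H_1$. One of these indices, $x$, has $d[x]\cdot\alpha\ne d[x]\cdot\beta$.

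Under $A$, a key of color $\langle e,j\rangle$ must equal $\kappa_{e,j}$, and it forces $v_{e,j}\ne-1$. Hence $A\land B$ is unsatisfiable, and $A$ implies

$$\forall i_1\dots i_{k-1},p\cdot\bigwedge_e\Big(H_e(p)\land\bigwedge_j\mathit{mark}(c_0,c,i_j,\langle e,j\rangle)\Rightarrow\theta_e(p,i_1)\Big).$$

If $[\alpha]=[\beta]$, this formula contradicts $B$, by (∗) with $X=\{d[p]:H_1(p)\lor H_2(p)\}$.

Suppose that $[\alpha]\ne[\beta]$. Take the addresses and the arrays $d,\bar f$ of Theorem 3, with new addresses $\kappa_{e,j}$.

- The arrays $a_1,a_2,c_0$ are zero.
- The array $b_e$ is $1$ at the handles of type $e$, and $c$ is $\langle e,j\rangle$ at $\kappa_{e,j}$.
- For $h_\gamma$ of type $e$, the array $n_\sigma$ stores $h_{\gamma\sigma}$ at $h_\gamma+\kappa_{e,1}$.

Then $M_L$ extends to a model of $B$. Let $\forall\bar i\cdot\psi$ be a $\forall^k$-consequence of $A$ over the shared variables. Take $L$ large and fix $\bar t$. Call $e$ *active* if all $k-1$ keys $\kappa_{e,j}$ are touched.

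*Claim.* If $e$ is active, then at most $|\Sigma|$ handles of type $e$ are touched. If both values of $e$ are active, then no handle is touched.

Let $e$ be active, and take $T$ and $F$ from Lemma 3. Let $U$ be spanned by $F$ and $T$, and let $F'$ be spanned by $F$ and the keys $\kappa_{e,j}$. The space $F$ is spanned by basis vectors other than keys, so $\dim(U/F')\le1$. Put $\kappa'=\kappa_{3-e,1}$.

First let $\kappa'\in U$, which is the case when both values are active. Then $U=F'+\mathbb Q\kappa'$, so every handle in $U$ lies in $F$. Such a handle is some $h_{\gamma\sigma}$ stored at a touched position $h_\gamma+\kappa$, where $\kappa\in\{\kappa_{1,1},\kappa_{2,1}\}\subseteq U$. Hence $h_\gamma\in U$ as well. By descent on word length, $U$ contains no handle.

Now let $\kappa'\notin U$. Consider the touched handles of type $e$ outside $F$, and the touched positions $h_\gamma+\kappa'$ with $h_\gamma$ of type $3-e$. In the latter, $h_\gamma\notin U$. These vectors involve distinct handles outside $F'$, so they are independent modulo $F'$. There is thus at most one of them. Every touched handle of type $e$ either is this vector or is stored at it. This proves the claim.

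For the repair, set $c$ to $-1$ at all untouched keys. For each active $e$, set $b_e$ to $-1$ at one untouched handle of type $e$, and to $0$ at all its other untouched handles. The cells set to $-1$ meet the condition of Lemma 2.

For active $e$, the array $b_e$ now differs from $a_e$ in at most $m$ places. If it still has a $1$, then $3-e$ is not active. In that case $b_{3-e}$ is unchanged, so $\theta_e$ still holds at the remaining handles. The result therefore extends to a model of $A$, repeating a write if necessary. By the repair argument, $M_L$ satisfies $\forall\bar i\cdot\psi$, and this formula is not an interpolant. ∎

### Proof of Theorem 5(b)

Without division, a formula that knows only $2t$, or only $3t$, cannot compute $t$. We let two different steps of the computation supply these two multiples.

The shared arrays are $a_2,b_2,a_3,b_3,d$, and $f_\sigma,n_\sigma,n_{\sigma\tau},l_\sigma$ for $\sigma,\tau\in\Sigma$. Put $H_e(p)=\mathit{mark}(a_e,b_e,p,1)$ for $e\in\{2,3\}$. Let $\chi(t)$ say that $H_2(2t)\land H_3(3t)$ implies $\mathit{rel}(d[2t])$ and, for all $\sigma,\tau$, with $s=n_\sigma[t]$,

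$$H_2(s),\quad d[s]=d[2t]\cdot\sigma,\quad 3s=l_\sigma[2t],\quad H_3(n_{\sigma\tau}[t]),\quad 2n_{\sigma\tau}[t]=l_\tau[s].$$

Call $t$ *ready* if $H_2(2t)$ and $H_3(3t)$ hold and, for each $\sigma$, some $z_\sigma$ satisfies $H_3(z_\sigma)$ and $2z_\sigma=l_\sigma[2t]$.

Let $m=|\Sigma|^2+2$. The formula $A$ says that each $b_e$ arises from $a_e$ by $m$ writes at indices $\bar p_e$, and that $\chi(p'-p)$ holds for all $p\in\bar p_2$ and $p'\in\bar p_3$. The formula $B$ asserts $m+1$ distinct indices that satisfy $H_2$, and a ready $x$ with $d[2x]\cdot\alpha\ne d[2x]\cdot\beta$. Then $A\land B$ is unsatisfiable. Also, $A$ implies $\forall t\cdot\chi(t)$, because $t=3t-2t$.

Assume $\forall t\cdot\chi(t)$, and let $t$ be ready. With $s=n_\sigma[t]$ we have $3s=2z_\sigma$. The integer $t'=z_\sigma-s$ thus satisfies $2t'=s$ and $3t'=z_\sigma$. It is ready, and $d[2t']=d[2t]\cdot\sigma$. If $[\alpha]=[\beta]$, then (∗) with $X=\{d[2t]:t\text{ ready}\}$ shows that $\forall t\cdot\chi(t)$ is an interpolant.

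Suppose that $[\alpha]\ne[\beta]$. Take the addresses and the arrays $\bar f$ of Theorem 3. Let $a_e$ be zero, and let $b_e$ be $1$ at all positions $e\,h_\gamma$. Set

$$d[2h_\gamma]=[\gamma],\quad l_\sigma[2h_\gamma]=6h_{\gamma\sigma},\quad n_\sigma[h_\gamma]=2h_{\gamma\sigma},\quad n_{\sigma\tau}[h_\gamma]=3h_{\gamma\sigma\tau}.$$

Then $M_L$ extends to a model of $B$, with $x=h_\epsilon$. Let $\forall i\cdot\psi$ be a division-free consequence of $A$ over the shared variables. Take $L$ large and fix a value $t$ for $i$.

Call a vector *$\gamma$-local* if its coordinate is even at each $h_{\gamma\sigma}$, is a multiple of 3 at each $h_{\gamma\sigma\tau}$, and is zero at all remaining handles other than $h_\gamma$. By the definition of the heap, the contents at a $\gamma$-local position are $\gamma$-local.

We show that all touched positions are $\gamma$-local for one word $\gamma$. List the index terms of $\psi$ with subterms first. If none evaluates to a position with a nonzero content, then only zeros are read. Otherwise, the first one that does evaluates to a multiple of a single address $g$. By (6), its value is $\lambda_0t$ plus a bounded integer, and $\lambda_0\ne0$ for large $L$. Hence $t=\pi_L(v)$ for a bounded $v\in\mathbb Q+\mathbb Qg$.

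In this second case, choose $\gamma$ with $g=h_\gamma$, or any $\gamma$ if $g$ is not a handle. By (6), each touched position equals $\lambda v+f$ in $V$, where $f$ is an integer combination of $1$ and contents at positions touched earlier. By induction, each touched position is $\gamma$-local. In the first case, no position of the form $2h$ or $3h$ with $h$ a handle is touched. The repair changes only such positions, so there we may take any $\gamma$.

For the repair, keep the value $1$ of $b_2$ at $2h_\gamma$ and at all $2h_{\gamma\sigma}$. Keep the value $1$ of $b_3$ at $3h_\gamma$ and at all $3h_{\gamma\sigma\tau}$. All other cells of these arrays with value $1$ are untouched. In each array, set one of them to $-1$ and the rest to $0$. The cells set to $-1$ meet the condition of Lemma 2.

Each $b_e$ now differs from $a_e$ in at most $m$ places. The premise of $\chi$ holds only at $h_\gamma$, where its conclusion also holds. Hence the result extends to a model of $A$. By the repair argument, $M_L$ satisfies $\forall i\cdot\psi$, and this formula is not an interpolant. ∎
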